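# On the atomic norm of matrices with prescribed orthogonal columns: exact semidefinite formulas and a sharp factor √2 for hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the atomic norm of $d\times T$ matrices whose columns are orthogonal along the edges of a graph. Vervier et al. [14] computed it for two columns. We extend their formula to a semidefinite norm and determine all graphs and dimensions for which the two norms coincide. For $d\ge2$, this happens exactly when each connected component has at most $d$ vertices, is bipartite with $d+1$ vertices, or is complete bipartite. We then consider hierarchies, in which the tasks at a node of a forest must be orthogonal to those at its ancestors. For every hierarchy and every $d$, the atomic norm lies between the semidefinite norm and $\sqrt2$ times that norm. No smaller constant works in all dimensions, even for binary trees.

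## 1 Introduction

In multitask learning, prior knowledge sometimes says that certain linear models should use unrelated directions of the feature space. Zhou, Xiao and Wu [15] encourage the classifier at each node of a taxonomy to be orthogonal to those of its ancestors. Romera-Paredes et al. [13] encourage two groups of tasks to lie in orthogonal subspaces. Both penalize inner products and add a ridge term to obtain convexity. Jalali, Fazel and Xiao [9] place such penalties in the class of variational Gram functions and study their convexity and optimization.

Among the norms that equal the Frobenius norm on the desired matrices, the largest is an atomic norm [4]. Its definition gives no direct way to compute it. The main theorem of Vervier et al. [14] identifies it for two columns:
$$\Omega_{\mathcal O}(w_1,w_2)^2=\|w_1\|^2+\|w_2\|^2+2|w_1^\top w_2|. \tag{1}$$
They point out that this identification with the penalty of [15] fails for more columns.

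Several special cases of the dual problem have been solved in other fields. For $d=1$ it is the maximum weight stable set problem, whose semidefinite relaxation is exact precisely on perfect graphs [7]. In quantum state discrimination, projective measurements are optimal for two mixed states (Helstrom [8]) and for linearly independent pure states (Kennedy; see [5]). These results correspond to complete bipartite graphs and to complete graphs with $T\le d$. Beck's theory of quadratic matrix programming [3] gives exact relaxations when there are at most $d$ constraints. Beyond exactness, Kotowski and Oszmaniec [11] show that mixtures of projective measurements dominate any single quantum measurement up to a factor $0.02$. In our language this concerns a hierarchy with one branch, over the complex field. A tree raises a further difficulty, because the choice made at a node has to serve all branches below it.

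In this work, we strengthen the theorem of [14] in two ways. First, we define a semidefinite norm for an arbitrary graph of orthogonality constraints, which reduces to (1) for one edge, and we classify the cases in which it equals the atomic norm (Theorem 1). Two of the three sufficient conditions are close to the classical results above. The third condition and the converse complete the classification. Second, for hierarchies of any size and in any dimension, we show that the two norms differ by a factor of at most $\sqrt2$, and that this is the best dimension-free constant (Theorem 4). The upper bound comes from an explicit unbiased rounding procedure (Theorem 3).

## 2 An atomic norm to learn matrices with prescribed orthogonal pairs

Let $G$ be a simple graph on $\{1,\dots,T\}$ with edge set $E$, and let
$$\mathcal O_G=\{W=(w_1,\dots,w_T)\in\mathbb R^{d\times T}:\ w_i^\top w_j=0\text{ for all }ij\in E\}.$$
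The *atoms* are the elements of $\mathcal O_G$ of unit Frobenius norm. The atomic norm $\Omega_G$ has their convex hull as its unit ball, and it equals $\|\cdot\|_F$ on $\mathcal O_G$. For the complete graph it is the norm $\Omega_{\mathcal O}$ of [14].

We compare it with the function $\Theta_G$ defined by the semidefinite program (SDP)
$$\Theta_G(W)^2=\min\{\operatorname{Tr}Q:\ Q\succeq W^\top W,\ Q_{ij}=0\text{ for }ij\in E\}. \tag{2}$$
This function is finite, absolutely homogeneous and at least $\|W\|_F$. The constraint $Q\succeq W^\top W$ is jointly convex in $(W,Q)$, so $\Theta_G$ is a norm. It equals $1$ on atoms, and therefore
$$\Theta_G\le\Omega_G .$$
Both (2) and its dual are strictly feasible, so SDP duality gives
$$\Theta_G(W)^2=\max\{\operatorname{Tr}(W\Gamma W^\top):\ \Gamma\succeq0,\ \Gamma_{ii}=1,\ \Gamma_{ij}=0\text{ for }i\ne j,\ ij\notin E\}. \tag{3}$$
Thus $\Theta_G^2$ is a variational Gram function in the sense of [9]. For a single edge, (3) is the right-hand side of (1).

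**Theorem 1.** *Let $d\ge2$. Then $\Omega_G=\Theta_G$ on $\mathbb R^{d\times T}$ if and only if every connected component of $G$ satisfies at least one of the following conditions:*

- *(a) it has at most $d$ vertices;*
- *(b) it is bipartite and has $d+1$ vertices;*
- *(c) it is complete bipartite.*

*These conditions are also sufficient when $d=1$.*

*Proof.* We begin with two reductions.

**Lemma 1.** *(i) If the columns of $W$ vanish outside an induced subgraph $G'$, then both norms of $W$ can be computed on $G'$. (ii) Both $\Omega_G^2$ and $\Theta_G^2$ are additive over connected components.*

*Proof of Lemma 1.* Deleting the columns outside $G'$ maps $\mathcal O_G$ to $\mathcal O_{G'}$ without increasing the Frobenius norm. Padding with zeros maps $\mathcal O_{G'}$ isometrically into $\mathcal O_G$. The same two operations apply to the feasible matrices in (2). This proves (i).

In (3), $\Gamma$ is block diagonal over the components, which proves (ii) for $\Theta_G$. The atoms of a disjoint union are the matrices $(s_1Y_1,\dots,s_mY_m)$, where the $Y_l$ are atoms of the components and $\sum_l s_l^2=1$. Hence the dual norm of $\Omega_G$ is the $\ell_2$ sum of the dual norms of the components. Taking duals proves (ii) for $\Omega_G$. ∎

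*Sufficiency of (a) and (b).* By Lemma 1 we may assume that $G$ is connected. We show that every extreme point $W$ of the unit ball of $\Theta_G$ is an atom, by a perturbation in the spirit of the rank reduction of [2, 12].

Let $Q$ be optimal in (2), so that $\operatorname{Tr}Q=1$, and put $R=Q-W^\top W$. If $R=0$, then $W$ is an atom. Otherwise choose $k\ne0$ with $kk^\top\preceq R$. We claim that there are $\xi\in\mathbb R^d\setminus\{0\}$ and $\tau\in\mathbb R$ for which
$$\Delta=W^\top\xi k^\top+k\xi^\top W+\tau kk^\top$$
vanishes on all edges.

In case (a), the homogeneous system $W^\top\xi=\alpha k$ has $T\le d$ equations in the $d+1$ unknowns $(\xi,\alpha)$. It has a nonzero solution, and $\xi\ne0$ because $k\ne0$. Take $\tau=-2\alpha$.

In case (b), write $k=k'+k''$ according to the two sides of $G$. If one part were zero, $kk^\top$ would vanish on the edges, and $Q-kk^\top$ would be feasible with smaller trace. So $k'$ and $k''$ are linearly independent. The system
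$$W^\top\xi=\alpha k'+\beta k''$$
has $d+1$ equations in $d+2$ unknowns, and hence has a solution with $\xi\ne0$. On each edge, $\Delta_{ij}=(\alpha+\beta+\tau)k_ik_j$. Take $\tau=-\alpha-\beta$. This proves the claim.

Now let $W_\varepsilon=W+\varepsilon\xi k^\top$. For small $|\varepsilon|$,
$$Q+\varepsilon\Delta-W_\varepsilon^\top W_\varepsilon=R+(\varepsilon\tau-\varepsilon^2\|\xi\|^2)kk^\top\succeq0 ,$$
so $\Theta_G(W_\varepsilon)^2\le1+\varepsilon\operatorname{Tr}\Delta$. The triangle inequality gives
$$2=2\Theta_G(W)\le\sqrt{1+\varepsilon\operatorname{Tr}\Delta}+\sqrt{1-\varepsilon\operatorname{Tr}\Delta}.$$
Strict concavity of the square root forces $\operatorname{Tr}\Delta=0$. Both $W_\varepsilon$ and $W_{-\varepsilon}$ then lie in the unit ball, which contradicts extremality.

*Sufficiency of (c).* We use Helstrom's argument [8] together with Theorem 2 below, whose proof does not depend on Theorem 1. Split $X=(X_1,X_2)$ according to the two sides. By Theorem 2 for a hierarchy with two nodes, the squared dual norm of $\Theta_G$ at $X$ is the maximum of
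$$\operatorname{Tr}(X_1^\top M_1X_1)+\operatorname{Tr}(X_2^\top M_2X_2)$$
over $M_1,M_2\succeq0$ with $M_1+M_2\preceq I$. The squared dual norm of $\Omega_G$ is the same maximum restricted to orthogonal projections. We may take $M_2=I-M_1$, and an affine function on $\{0\preceq M_1\preceq I\}$ attains its maximum at a projection. The dual norms therefore agree.

*Necessity.* Let $s_0,\dots,s_d\in\mathbb R^d$ be the vertices of a centered regular simplex, scaled so that $s_p^\top s_q=-1$ for $p\ne q$. The next lemma turns suitable colorings into matrices on which the norms differ.

**Lemma 2.** *Let $G'$ be a connected graph with a proper coloring $\chi$ taking values in $\{0,\dots,d\}$. Suppose that the points $s_{\chi(i)}+s_{\chi(j)}$, for $ij$ an edge of $G'$, affinely span $\mathbb R^d$. Then $\Omega_{G'}\ne\Theta_{G'}$.*

*Proof of Lemma 2.* Let $k_i$ be the square root of the degree of $i$. Let $\Gamma$ be the normalized Laplacian, defined by
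$$y^\top\Gamma y=\sum_{ij\in E(G')}(y_i/k_i-y_j/k_j)^2 .$$
It is feasible in (3), and its kernel is spanned by $k$. Every symmetric matrix $Q$ that vanishes on the edges satisfies $\operatorname{Tr}Q=\operatorname{Tr}(\Gamma Q)$. In particular, every atom $Y$ has $\|Y\Gamma^{1/2}\|_F=1$.

Take $w_i=k_is_{\chi(i)}$. Then $Q=W^\top W+kk^\top$ vanishes on the edges, so
$$\Theta_{G'}(W)^2\le\operatorname{Tr}Q=\operatorname{Tr}(\Gamma Q)=\|W\Gamma^{1/2}\|_F^2 .$$
Suppose that $\omega=\Omega_{G'}(W)$ equals $\Theta_{G'}(W)$. Write $W/\omega$ as a convex combination of atoms $Y_m$ with positive weights. The unit vectors $Y_m\Gamma^{1/2}$ then have an average of Frobenius norm at least $1$, so they all equal $W\Gamma^{1/2}/\omega$. It follows that $\omega Y_1=W+\xi k^\top$ for some $\xi\in\mathbb R^d$. Since $Y_1\in\mathcal O_{G'}$, every edge $ij$ satisfies
$$\|\xi\|^2+\xi^\top(s_{\chi(i)}+s_{\chi(j)})-1=0 .$$
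Thus the linear form $\xi^\top$ is constant on a set that affinely spans $\mathbb R^d$, so $\xi=0$. The last equation becomes $-1=0$, a contradiction. ∎

Consider a component that satisfies none of (a), (b), (c). By Lemma 1(i), it suffices to find an induced subgraph $G'$ to which Lemma 2 applies. Denote by $\mathcal L$ the direction space of the affine hull in that lemma. Subtracting the points of consecutive edges shows that
$$s_{\chi(i)}-s_{\chi(j)}\in\mathcal L\quad\text{whenever $i$ and $j$ are joined by a walk of even length in $G'$.} \tag{4}$$

Suppose first that the component is not bipartite. It has at least $d+1$ vertices. Take a shortest odd cycle, which is induced.

- If the cycle has at most $d+1$ vertices, enlarge it to a connected induced subgraph $G'$ on $d+1$ vertices, and give all vertices different colors.
- Otherwise let $G'$ be the cycle. Start from a proper 3-coloring, and repeatedly give a new color to a vertex whose color is shared, until all $d+1\ge3$ colors occur.

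In a connected non-bipartite graph, any two vertices are joined by an even walk. So (4) gives $\mathcal L=\mathbb R^d$ in both cases.

Suppose next that the component is bipartite. It has at least $d+2$ vertices, including two nonadjacent vertices on opposite sides. The first four vertices of a shortest path between these two form an induced path, with endpoints $i$ and $j$. Enlarge this path to a connected induced subgraph $G'$ on $d+2\ge4$ vertices. Give $i$ and $j$ the color $0$, and give the other vertices the distinct colors $1,\dots,d$. This coloring is proper. Since $i$ and $j$ lie on opposite sides, every vertex is joined to one of them by an even walk. By (4), $\mathcal L$ contains every $s_p-s_0$, so $\mathcal L=\mathbb R^d$. This completes the proof of Theorem 1. ∎

Two cases extend (1) directly. For two mutually orthogonal groups of tasks, as in [13], the off-diagonal block of $\Gamma$ in (3) ranges over all contractions. Hence, in every dimension,
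$$\Omega_G(W_1,W_2)^2=\|W_1\|_F^2+\|W_2\|_F^2+2\|W_1^\top W_2\|_* ,$$
where $\|\cdot\|_*$ is the nuclear norm. For the complete graph and $d\ge2$, the identity
$$\Omega_{\mathcal O}(W)^2=\min\{\operatorname{Tr}D:\ D\text{ diagonal},\ D\succeq W^\top W\}$$
holds for all $W$ if and only if $T\le d$.

The remaining dimension $d=1$ is classical. For a row vector $x$, the squared dual norm of $\Omega_G$ is the maximum weight of a stable set for the weights $x_i^2$. The squared dual norm of $\Theta_G$ is
$$\max\{xQx^\top:\ Q\succeq0,\ \operatorname{Tr}Q=1,\ Q_{ij}=0\text{ for }ij\in E\},$$
which is the Lovász theta function for the same weights. The two agree for all weights if and only if $G$ is perfect [7, Section 9.3].

## 3 The dual norms on a hierarchy

A *hierarchy* is a finite rooted forest together with an assignment of each column to a node. A node may hold several columns. The associated graph $G$ joins two columns when the node of one is a strict ancestor of the node of the other. With one column per node this is the setting of [15]. A single path gives the complete graph, or a complete multipartite graph if nodes hold several columns.

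We write $X_a$ for the columns of $X$ held by node $a$. A family $(M_a)$ of positive semidefinite $d\times d$ matrices is *admissible* if its sum along every root-to-leaf path is $\preceq I$. A family of orthogonal projections is admissible exactly when their ranges are mutually orthogonal along every such path.

Below, a star denotes the dual norm for $\langle X,W\rangle=\operatorname{Tr}(X^\top W)$, and $A^+$ denotes the pseudoinverse. We use the following standard fact for $D\succeq0$ and $c>0$:
$$KK^\top\preceq cD\quad\Longrightarrow\quad DD^+K=K\ \text{ and }\ K^\top D^+K\preceq cI. \tag{5}$$

**Theorem 2.** *For every hierarchy, every $d\ge1$ and every $X\in\mathbb R^{d\times T}$,*
$$\Theta_G^*(X)^2=\max_{(M_a)\text{ admissible}}\ \sum_a\operatorname{Tr}(X_a^\top M_aX_a). \tag{6}$$
*The value $\Omega_G^*(X)^2$ is the same maximum over admissible families of orthogonal projections. In that maximum, the rank of each projection may be restricted to at most the number of columns at its node.*

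*Proof.* Let $Y$ be an atom and let $P_a$ be the projection onto the range of $Y_a$. This family is admissible and satisfies the rank restriction. By Cauchy–Schwarz,
$$\langle X,Y\rangle=\sum_a\langle P_aX_a,Y_a\rangle\le\Big(\sum_a\|P_aX_a\|_F^2\Big)^{1/2}.$$
Conversely, for any admissible projections, the matrix with blocks $P_aX_a$ lies in $\mathcal O_G$. If it is nonzero, its normalization attains the right-hand side. This proves the statement on $\Omega_G^*$.

For (6), first let $Q$ be feasible for $W$ in (2). Put $Y=Q^{1/2}$ and $C=WY^+$. By (5), $W=CY$ and $CC^\top\preceq I$. Let $\Pi_a$ be the projection onto the range of $Y_a$. These projections are mutually orthogonal along each path, because $Y^\top Y=Q$ vanishes on the edges. Therefore
$$M_a=C\Pi_aC^\top\ \text{ is admissible},\qquad W_a=C\Pi_aY_a. \tag{7}$$
Cauchy–Schwarz now gives
$$\langle X,W\rangle=\sum_a\langle\Pi_aC^\top X_a,Y_a\rangle\le\Big(\sum_a\operatorname{Tr}(X_a^\top M_aX_a)\Big)^{1/2}(\operatorname{Tr}Q)^{1/2},$$
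which proves "$\le$" in (6).

For the reverse inequality, fix an admissible family. We factor it into successive two-outcome steps, as is done for quantum measurements in [1]. Set $L_a=I$ at the roots, and recursively
$$H_a=L_a^+M_a(L_a^+)^\top,\qquad L_b=L_a(I-H_a)^{1/2}\ \text{ for each child $b$ of $a$}. \tag{8}$$
Writing $a'<a$ for strict ancestors, we have
$$L_aL_a^\top=I-\sum_{a'<a}M_{a'},\qquad 0\preceq H_a\preceq I,\qquad L_aH_aL_a^\top=M_a. \tag{9}$$
Indeed, the first identity and admissibility give $M_a\preceq L_aL_a^\top$. This implies the other two statements, which in turn give the first identity at the children.

Next we build a Naimark dilation that is consistent across branches. Give the roots depth $1$, let $h$ be the largest depth, and let $\iota_0,\dots,\iota_h$ be the inclusions of the blocks of $(\mathbb R^d)^{h+1}$. For a node $a$ of depth $t$, let $U_a$ be the orthogonal matrix that acts on blocks $0$ and $t$ as
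$$\begin{pmatrix}(I-H_a)^{1/2}&H_a^{1/2}\\-H_a^{1/2}&(I-H_a)^{1/2}\end{pmatrix}$$
and fixes the other blocks. If $a_1,\dots,a_t=a$ is the path from the root, put $J_a=U_{a_1}\cdots U_{a_t}\iota_t$.

Each $J_a$ is an isometry, and $\iota_0^\top J_a=L_aH_a^{1/2}$. If $a<b$, then $J_a^\top J_b=0$: the common factors cancel, and the remaining factors fix block $t$.

Define a matrix $Z$ by the blocks $Z_a=J_aJ_a^\top\iota_0X_a$, and put $W=\iota_0^\top Z$. By (9), $W_a=M_aX_a$. The matrix $Z^\top Z$ is feasible for $W$ in (2), and
$$\operatorname{Tr}(Z^\top Z)=\sum_a\operatorname{Tr}(X_a^\top M_aX_a)=\langle X,W\rangle .$$
Calling this value $m$, we obtain $m\le\Theta_G^*(X)\sqrt m$. This proves "$\ge$". ∎

## 4 Algorithms

For a convex risk $f$, learning with the penalty $\Theta_G$ is the convex problem
$$\min_{W,Q}\ f(W)+\frac\lambda2\operatorname{Tr}Q\quad\text{subject to}\quad\begin{pmatrix}I&W\\W^\top&Q\end{pmatrix}\succeq0,\qquad Q_{ij}=0\ \ (ij\in E).$$
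In the cases of Theorem 1 this is exactly atomic norm regularization. For an arbitrary hierarchy, we now show how to express a feasible $W$ as an average of matrices in $\mathcal O_G$ with controlled norms.

Given a feasible pair $(W,Q)$, compute $M_a$ from (7) and $L_a,H_a$ from (8). Set $V_a=I$ at the roots, and visit the nodes from top to bottom. At node $a$:

1. Compute $S_a=V_aV_a^\top$, $\ N_a=V_a(I-H_a)^{1/2}$ and $B_a=(N_aN_a^\top)^{1/2}$.
2. Draw an independent uniform $\tau_a\in(0,1)$. Let $S_a'$ be the projection onto the eigenspaces of $B_a$ with eigenvalue greater than $\tau_a$, and put $P_a=S_a-S_a'$.
3. Output $\widehat W_a=P_a(S_a-B_a)^+V_aL_a^+W_a$.
4. Pass $V_b=S_a'B_a^+N_a$ to every child $b$.

Here $S_a$ projects onto the subspace that is still available. Node $a$ takes the part $P_a$ and leaves $S_a'$ to its descendants. The choice uses $M_{a'}$ only at $a$ and its ancestors. In this respect the procedure resembles online contention resolution [6].

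**Theorem 3.** *For every hierarchy, every $d\ge1$ and every pair $(W,Q)$ feasible in (2), the procedure returns $\widehat W\in\mathcal O_G$ with*
$$\mathbb E\,\widehat W=W,\qquad\mathbb E\|\widehat w_i\|^2\le2Q_{ii}\quad(i=1,\dots,T).$$

*Proof.* All the random matrices take finitely many values. We first show by induction that
$$S_a\text{ is a projection},\qquad S_a=I-\sum_{a'<a}P_{a'},\qquad\mathbb EV_a=L_a. \tag{10}$$
This holds at the roots. Assume it at $a$. Then
$$0\preceq B_a^2=S_a-V_aH_aV_a^\top\preceq S_a. \tag{11}$$
So the eigenvalues of $B_a$ lie in $[0,1]$, and its range lies in that of $S_a$. Consequently $S_a'\preceq S_a$, the matrix $P_a$ is a projection, and $\mathbb E[S_a'\mid V_a]=B_a$. For a child $b$,
$$V_bV_b^\top=S_a'B_a^+B_a^2B_a^+S_a'=S_a',\qquad\mathbb E[V_b\mid V_a]=B_aB_a^+N_a=V_a(I-H_a)^{1/2}.$$
With (8), this gives (10) at $b$. It follows that the projections $P_a$ are mutually orthogonal along each path, so $\widehat W\in\mathcal O_G$.

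Put $D_a=S_a-B_a=\mathbb E[P_a\mid V_a]$. Since $S_aB_a=B_aS_a=B_a$, equation (11) gives
$$2D_a-V_aH_aV_a^\top=S_a-2B_a+B_a^2=(S_a-B_a)^2\succeq0. \tag{12}$$
With the notation of (7), let $K_a=V_aL_a^+C\Pi_a$. Then
$$K_aK_a^\top=V_aH_aV_a^\top\preceq2D_a,\qquad\widehat W_a=P_aD_a^+K_aY_a .$$
By the first conclusion of (5),
$$\mathbb E[\widehat W_a\mid V_a]=D_aD_a^+K_aY_a=V_aL_a^+W_a .$$
The range of $W_a$ lies in that of $M_a$ by (7), and hence in that of $L_a$ by (9). Thus $\mathbb E\widehat W_a=L_aL_a^+W_a=W_a$.

By the second conclusion of (5),
$$\mathbb E[\widehat W_a^\top\widehat W_a\mid V_a]=Y_a^\top K_a^\top D_a^+K_aY_a\preceq2Y_a^\top Y_a .$$
Since $Y^\top Y=Q$, the diagonal entries give the stated bound. ∎

Once the $M_a$ are known, each node requires a constant number of $d\times d$ matrix factorizations and products, and one matrix–vector product per column. The theorem controls the mean and the size of $\widehat W$. It does not bound the risk of an individual sample.

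## 5 Learning hierarchies with more tasks than features

Take one column per node and $d\ge2$. By Theorem 1, the two norms differ as soon as one tree has more than $d$ nodes and at least three levels. The next result determines their largest ratio over all hierarchies and dimensions.

**Theorem 4.** *For every hierarchy, every $d\ge1$ and every $W\in\mathbb R^{d\times T}$,*
$$\Theta_G(W)\le\Omega_G(W)\le\sqrt2\,\Theta_G(W).$$
*Conversely, for each $d$ there are a complete binary tree with one column per node and a matrix $W\ne0$ such that, as $d\to\infty$,*
$$\Omega_G(W)\ge\big(\sqrt2-O(d^{-1/4})\big)\,\Theta_G(W).$$

*Proof.* Apply Theorem 3 with an optimal $Q$. By convexity,
$$\Omega_G(W)\le\mathbb E\,\Omega_G(\widehat W)=\mathbb E\|\widehat W\|_F\le(2\operatorname{Tr}Q)^{1/2}=\sqrt2\,\Theta_G(W).$$

For the converse, fix an integer $h\ge1$. Consider the forest whose nodes are the sequences $a=(v_1,\dots,v_t)$, with $1\le t\le h$, of vectors in $\{\pm d^{-1/2}\}^d$. The ancestors of a sequence are its prefixes. Give node $a$ the single column $x_a=2^{-dt/2}v_t$.

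Let $v_1,\dots,v_h$ now be independent and uniform in this set. A family $(M_a)$ amounts to a sequence of random matrices $M_t$, each depending only on $v_1,\dots,v_t$. It is admissible when $\sum_tM_t\preceq I$ for every outcome. The objective in (6) becomes
$$\mathbb E\sum_{t=1}^hv_t^\top M_tv_t .$$

*An upper bound on $\Omega_G^*(X)$.* By Theorem 2 it suffices to consider admissible projections $P_t$ of rank $\epsilon_t\in\{0,1\}$. The projection $S_t=I-\sum_{l<t}P_l$ is independent of $v_t$, and $P_t\preceq S_t$. Put $\delta_t=v_t^\top S_tv_t-\operatorname{Tr}(S_t)/d$. Then
$$v_t^\top P_tv_t\le\epsilon_t\Big(\frac{\operatorname{Tr}S_t}d+\delta_t\Big),\qquad\mathbb E[\delta_t^2\mid S_t]=\frac2{d^2}\sum_{i\ne j}(S_t)_{ij}^2\le\frac2d .$$
Each step with $\epsilon_t=1$ lowers the trace of $S_t$ by one. Hence $\sum_t\epsilon_t\le d$ and $\sum_t\epsilon_t\operatorname{Tr}S_t\le d(d+1)/2$. By Cauchy–Schwarz, $\mathbb E\sum_t\epsilon_t|\delta_t|\le\sqrt{d\cdot2h/d}$. Therefore
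$$\Omega_G^*(X)^2\le\frac{d+1}2+\sqrt{2h}. \tag{13}$$

*A lower bound on $\Theta_G^*(X)$.* For $0<s\le1$, define
$$A_1=I,\qquad A_{t+1}=A_t(I-sv_tv_t^\top),\qquad M_t=s(2-s)A_tv_tv_t^\top A_t^\top .$$
Since $M_t=A_tA_t^\top-A_{t+1}A_{t+1}^\top$, this family is admissible. Put $\theta=1-s/d$. Independence gives $\mathbb EA_t=\theta^{t-1}I$ and $\mathbb E[v_t^\top A_tv_t]=\theta^{t-1}$. By Jensen's inequality,
$$\mathbb E[v_t^\top M_tv_t]=s(2-s)\,\mathbb E\big[(v_t^\top A_tv_t)^2\big]\ge s(2-s)\theta^{2(t-1)} .$$
Summing over $t$, and using $1-\theta^2\le2s/d$ and $\theta\le e^{-s/d}$, we get
$$\Theta_G^*(X)^2\ge d\Big(1-\frac s2\Big)\big(1-e^{-2sh/d}\big). \tag{14}$$

Choose $h=\lceil d^{3/2}\rceil$ and $s=d^{-1/4}$. Take $W$ with $\Theta_G(W)=1$ and $\langle X,W\rangle=\Theta_G^*(X)$. By (13) and (14),
$$\Omega_G(W)\ge\frac{\Theta_G^*(X)}{\Omega_G^*(X)}\ge\sqrt2-O(d^{-1/4}).$$

Finally, encode each $v_t$ by $d$ bits. This identifies the sequences of length $t$ with the nodes at distance $dt$ from the root in a complete binary tree, and it preserves the ancestor relation in both directions. Give zero columns to all other nodes. By Lemma 1(i), neither norm of $W$ changes. ∎

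Some assumption on the graph is necessary, even for fixed $d$. Cover the unit sphere by $m_d$ caps of angular radius less than $\pi/4$. The nonzero columns of an atom whose directions lie in one cap form a stable set. An atom therefore has at most $m_d\,\alpha(G)$ nonzero columns, where $\alpha$ is the stability number. If all columns of $X$ equal the same unit vector, it follows that $\Omega_G^*(X)^2\le m_d\,\alpha(G)$. On the other hand, the formula for $d=1$ in Section 2 shows that $\Theta_G^*(X)^2$ is at least the Lovász number $\vartheta(G)$. For a uniformly random graph on $T$ vertices, with high probability $\alpha(G)=O(\log T)$ while $\vartheta(G)$ has order $\sqrt T$ [10]. The ratio of the two norms is thus unbounded over general graphs.

## 6 Conclusion

The two-column identity of [14] is the simplest case of the semidefinite formula (2), and Theorem 1, together with the classical case $d=1$, lists all the graphs and dimensions for which that formula gives the atomic norm. On hierarchies the formula remains accurate within a factor $\sqrt2$ for any number of tasks, and this dimension-free constant is optimal. In particular, it approximates the norm $\Omega_{\mathcal O}$ of [14] within $\sqrt2$ for all $d$ and $T$.

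Our lower bound uses very large branching trees. We do not claim that $\sqrt2$ is optimal for a single path or for a fixed dimension. We have also not evaluated the penalty on data. A natural next question is whether a dimension-free constant exists for all chordal graphs.
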